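# THE PRICE OF NEVER GETTING WORSE IN DYNAMIC CONSISTENT SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistent algorithm for dynamic submodular maximization changes at most $C$ of its $k$ selected elements after each insertion or deletion. Existing fully dynamic algorithms give no assurance that these changes help: the new solution may be worse than the one it replaces. We ask whether such losses can be avoided, and show that they cannot. If an algorithm's own changes never decrease the objective, its best possible approximation ratio is $\Theta(\sqrt{C/k})$, both for coverage functions and for general non-monotone objectives. We then determine what fraction of its value an algorithm must be allowed to lose in one update in order to keep a constant ratio. For non-monotone objectives and $C=o(k)$, the answer is $\Theta(1/C)$. For monotone objectives and constant $C$, it is $\Theta(1/k)$. The non-monotone bound is attained by a transformation that applies to any consistent algorithm and never lowers the value of its output. For Max-Cut, we show that no loss is needed.

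## 1 INTRODUCTION

Summaries, recommendation lists and training subsets are often chosen by maximizing a submodular function over a collection that keeps changing. Users see the selected set repeatedly, so it should change slowly. *Consistent* algorithms formalize this by bounding the number of replacements after every update (Dütting et al., 2024; 2025). Constant-factor approximations are now known under both insertions and deletions, for monotone objectives (Dütting et al., 2026) and for non-monotone objectives (Anonymous, 2027).

The latter algorithm, CONSISTENTSAMPLE, contains a simple safeguard. At most updates it compares its new candidate with the surviving part $S_{t-1}\cap X_t$ of the previous solution and returns the better one. The safeguard is suspended during *handovers*, in which the output moves gradually to a new target. There the analysis uses only the fact that the objective is nonnegative.

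A user would reasonably want the safeguard at every update, since a change that lowers the objective is hard to justify. Without deletions this is possible. The algorithm of Feldman et al. (2018) swaps only when the incoming element gains more than the outgoing element contributes. With deletions, two questions arise.

> ***Q1.*** *How well can a fully dynamic consistent algorithm approximate if its own changes never decrease the objective?*
>
> ***Q2.*** *If some loss is unavoidable, how small can the loss in a single update be?*

Call an algorithm *$\beta$-safe* if $f(S_t)\ge(1-\beta)f(S_{t-1}\cap X_t)$ always holds, and *value-preserving* if it is $0$-safe. Value removed by the deletion itself is not charged to the algorithm.

**Our Contributions.**

- The optimal ratio of $C$-consistent value-preserving algorithms is $\Theta(\sqrt{C/k})$ (Theorem 3.1). The impossibility holds for coverage functions and randomized algorithms with unlimited computation. Thus no rule that makes only non-worsening moves, including ordinary local search, has a constant ratio with $o(k)$ consistency.
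- For non-monotone objectives and $C=o(k)$, a constant ratio requires $C\beta=\Omega(1)$, and this is tight (Theorem 3.2). We obtain ratio $1/(3+2\sqrt2)-\epsilon$ with $\beta$-safety and $\mathcal O(1/(\beta\epsilon^3))$ consistency. So fewer changes per update force *larger* losses per update.
- For monotone objectives and constant consistency, a loss of $\Theta(1/k)$ is necessary, and it suffices for ratio $1/2-\epsilon$ (Theorem C.1). For Max-Cut, a 2-consistent value-preserving algorithm has a constant ratio (Proposition 4.1).

**Challenges and Techniques.** A consistent algorithm must hold backup elements before they are needed. Safety can forbid this when the solution contains a very valuable element that makes the backups useless. One such element is not enough for a lower bound, because a randomized algorithm can decline it and pick it up later in a single update. We therefore hide it in a large group of identical elements, which the algorithm must partly select, and delete the rest of the group in random order. A safe algorithm cannot reduce its share of the group, so that share is a submartingale. The algorithm is left holding the last element with probability at least its initial share. Repetition produces many disjoint events, each with probability comparable to the approximation ratio.

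On the algorithmic side, a path between two good solutions may have to pass through poor ones. However, if two sets differ in $\Delta$ elements, some single step from the first toward the second loses at most a $2/\Delta$ fraction of the value. It is therefore cheap to follow a moving target from a distance. We stay close enough to jump to the target whenever it becomes the better solution.

### 1.1 Additional Related Work

**Consistent submodular maximization.** Under insertions with constant consistency, the optimal monotone ratio is $2/3$ (Dütting et al., 2025), or $2-\sqrt2$ with polynomially many queries (Fu et al., 2026). The optimal non-monotone ratio is $1/4$ (Aggarwal, 2026). Balkanski et al. (2026) study algorithms that know the future. Under insertions and deletions, Dütting et al. (2026) obtain $1/2-\mathcal O(\epsilon)$ with $\mathcal O(1/\epsilon^2)$ consistency for monotone objectives. Anonymous (2027), the closest work to ours, obtains $1/(3+2\sqrt2)-\epsilon$ with $\mathcal O(\log k/\epsilon^2)$ consistency for non-monotone objectives. To our knowledge, the loss caused by the algorithm's own changes has not been studied in this model.

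**Gradual transitions.** Ohsaka & Matsuoka (2022) study high-value paths between two given sets under a submodular objective. Solomon & Solomon (2021) use gradual transitions as a black box to bound the recourse of dynamic matching algorithms. Our transformation is in a similar spirit, but bounds the loss of each step.

### 1.2 Preliminaries

Let $f:2^V\to\mathbb R_{\ge0}$ be submodular with $f(\emptyset)=0$, accessed by value queries. Write $f(u\mid S)=f(S+u)-f(S)$. An oblivious adversary inserts and deletes single elements, starting from $X_0=\emptyset$ and inserting each element at most once. After update $t$ the active set is $X_t$, and the algorithm outputs $S_t\subseteq X_t$ with $|S_t|\le k$.

Let $\mathrm{OPT}^{(m)}_t$ be the largest value of a set of at most $m$ active elements, and let $\mathrm{OPT}_t=\mathrm{OPT}^{(k)}_t$. An algorithm is an $\alpha$-approximation if $\mathbb E f(S_t)\ge\alpha\,\mathrm{OPT}_t$ for every $t$. It is $C$-consistent if $|S_t\triangle S_{t-1}|\le C$ always holds.

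One theorem also concerns *locally nonnegative* objectives. These are real-valued, normalized and submodular, but need only be nonnegative on subsets of the sets $X_t$.

We use two facts about a submodular $h$ on $2^U$ and a random $Z\subseteq U$. Neither requires independence.

- **(S1)** If $h\ge0$ and $\Pr[u\in Z]\le p$ for all $u$, then $\mathbb Eh(Z)\ge(1-p)h(\emptyset)$ (Buchbinder et al., 2014).
- **(S2)** If $\Pr[u\in Z]=p$ for all $u$, then $\mathbb Eh(Z)\ge(1-p)h(\emptyset)+p\,h(U)$ (Feige et al., 2011).

## 2 ALGORITHM DESIGN

We use three polynomial-time routines, analyzed in Appendix A.

### 2.1 VALUE-PRESERVING LOCAL SEARCH

SAMPLECLIMB runs the exchange heuristic of Nemhauser et al. (1978) on a random sample. A smaller sample contains less value, but it is hit by deletions less often and takes fewer moves to exploit. The sampling rate balances these effects.

**Algorithm 1** SAMPLECLIMB$(m,C)$, for $m\le k$ and $C\ge3$

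1. Set $\mu=\lfloor(C-1)/2\rfloor$, $\tau=\lceil\sqrt{m/\mu}\rceil$ and $p=1/(2\tau)$. Toss one fair coin for the whole run.
2. On heads, always output a best active singleton, or $\emptyset$ if $X_t=\emptyset$.
3. On tails, mark each inserted element independently with probability $p$. At update $t$, start from $S=S_{t-1}\cap X_t$, make $\mu$ moves, and output $S$. A move replaces $S$ by the best feasible set among $S$, $S+u$ and $S+u-v$, over marked $u\in X_t\setminus S$ and $v\in S$.

### 2.2 FOLLOWING A TARGET SAFELY

LEASH takes the outputs $T_t$ of any $C_0$-consistent algorithm as its targets.

**Algorithm 2** LEASH$(\beta)$ at update $t$, with $D=\lceil2C_0/\beta\rceil$

1. Set $S\leftarrow S_{t-1}\cap X_t$.
2. While $|S\triangle T_t|>D$:
   - if $|S\setminus T_t|\ge|T_t\setminus S|$, remove the $v\in S\setminus T_t$ maximizing $f(S-v)$;
   - otherwise, add the $u\in T_t\setminus S$ maximizing $f(S+u)$.
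3. Output the better of $S$ and $T_t$.

The variant *without jumps* always outputs $S$ in Line 3.

### 2.3 A TARGET WITH CONSTANT CONSISTENCY

Using CONSISTENTSAMPLE as the target would leave a factor $\log k$ between our bounds. We therefore use a simpler target that makes more queries. It combines sampled greedy selection (Feldman et al., 2017) with inverse-marginal sampling (Zhang et al., 2022), which Dütting et al. (2026) also use inside a greedy algorithm. The random handover is from Dütting et al. (2025).

Let $1/\epsilon\ge10$ be an integer. If $k<\epsilon^{-3}$, we recompute the $1/e$-approximation of Buchbinder et al. (2014) after every update. Otherwise set
$$p=\sqrt2-1,\quad r=\lceil\epsilon k\rceil,\quad \ell=\lfloor\epsilon^3k\rfloor,\quad d=\ell/\epsilon,\quad k'=k-r-2d.$$

**Algorithm 3** CHECKPOINTSAMPLE, at each time $s$ divisible by $d$

1. Set $A\leftarrow\emptyset$ and $U\leftarrow X_s$.
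2. While $|A|<k'$ and at least $r$ elements of $U$ have positive marginal to $A$:
   - among the $r$ elements of largest marginal, draw $u$ with probability proportional to $1/f(u\mid A)$, and remove it from $U$;
   - with probability $p$, store $w(u)=f(u\mid A)$ and add $u$ to $A$.
3. Let $R$ contain the $\min\{r,|U|\}$ elements of $U$ with largest marginal to $A$. Give each a fresh coin that shows heads with probability $p$.

Every element also receives such a coin on insertion. For $s<t\le s+2d$, let $N=(R\cap X_t)\cup(X_t\setminus X_s)$. Let $Q\subseteq N$ consist of the elements showing heads, using the coins of Line 3 on $R$ and the insertion coins elsewhere. Put $T_{s,t}=(A\cap X_t)\cup Q$.

During the first $d$ updates we output $T_{0,t}$. In each later block $(s,s+d]$, we choose one of its $1/\epsilon$ consecutive intervals of length $\ell$ uniformly as the handover. We output $T_{s-d,t}$ before it and $T_{s,t}$ after it.

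These two sets agree outside $X_s$, and each has at most $k-d$ elements inside $X_s$. The handover converts one inside part into the other, performing removals first, at $\lceil2k/\ell\rceil$ changes per update. Inactive elements are omitted. The outputs are feasible and $\mathcal O(1/\epsilon^3)$-consistent. The same holds for the *full variant*, which takes $Q=N$.

## 3 THEORETICAL ANALYSIS

We outline the arguments here. Complete proofs are in Appendices A–C.

**Value Preservation.** With probability at least $1/2$, none of the last $\tau$ updates deletes a marked element. SAMPLECLIMB then has $\tau\mu$ undisturbed moves. With $m=k$, this is enough to compete with the marked part of the optimum, whose expected size is at most $k/(2\tau)$.

For the converse, the adversary presents $L$ groups of size $m\le k$ and reduces each to one survivor. The algorithm's average share of a group is about $1/L$. Deleting the earlier survivors takes fewer than $L$ updates, during which this share grows by at most $CL/m$. Balancing the two terms gives the matching bound.

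**Theorem 3.1.** *For $3\le C\le k$, SAMPLECLIMB$(k,C)$ is value-preserving and $C$-consistent, with ratio $\Omega(\sqrt{C/k})$. No value-preserving $C$-consistent algorithm has ratio $5\sqrt{C/k}$, even for weighted coverage functions.*

**Loss per Update.** LEASH takes at most $C_0$ steps per update, each losing at most a $2/D$ fraction of the value. In the lower bound, non-monotonicity lets every new element damage an earlier survivor. Groups of size $\mathcal O(C/\alpha^2)$ suffice, so for constant $\alpha$ each element can destroy an $\Omega(1/C)$ fraction of the survivor's value.

**Theorem 3.2.** *Let $\beta\in(0,1]$.*

*(a) LEASH makes any $C_0$-consistent algorithm $\beta$-safe and $\mathcal O(C_0/\beta)$-consistent. It lowers the value of no output and adds $\mathcal O(C_0^2/\beta)$ queries per update. In particular, there is a $\beta$-safe, $\mathcal O(1/(\beta\epsilon^3))$-consistent algorithm with ratio $1/(3+2\sqrt2)-\epsilon$.*

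*(b) If $k\ge25C/\alpha^2$, every $\beta$-safe, $C$-consistent $\alpha$-approximation has $C\beta>\alpha^3/300$.*

Part (a) also applies to CONSISTENTSAMPLE, whose query complexity then remains independent of the number of active elements.

**The Intermediate Range.** When $C\beta$ is small, LEASH cannot afford to jump. It still misses only $\mathcal O(1/\beta)$ elements of the target, and SAMPLECLIMB competes with the value of those elements.

**Theorem 3.3.** *There is an absolute constant $C^*$ such that, for all $C\ge C^*$ and $\beta\in[0,1]$, some $\beta$-safe, $C$-consistent algorithm has ratio*
$$\Omega\Big(\min\Big\{1,\sqrt{C(\beta+1/k)}\Big\}\Big).$$
*This also holds for locally nonnegative objectives, for which it is optimal up to a constant factor.*

For objectives that are nonnegative on all of $2^V$, we do not determine the intermediate range. There Theorem 3.2(b) limits the ratio to $\mathcal O((C\beta)^{1/3}+\sqrt{C/k})$.

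**Performance Bounds for Monotone Objectives.** Adding elements is now harmless, so the only obstacle is finding room for them. Among $\epsilon k$ obsolete elements, one can always be removed at relative cost at most $1/(\epsilon k)$. Appendix C shows that this order of loss is necessary for constant consistency.

## 4 MAX-CUT

The experiments of Anonymous (2027) use the cut function of a fixed graph. For this objective, value preservation costs only a constant factor. Write $\deg(v)=f(\{v\})$ and $\deg(S)=\sum_{v\in S}\deg(v)$.

**Proposition 4.1.** *Cut functions of undirected graphs with nonnegative weights admit a value-preserving, 2-consistent $1/64$-approximation.*

*Proof.* Mark vertices independently with probability $1/8$. A marked active vertex $u$ is *admissible* if its edges to the marked vertices inserted so far weigh at most $\deg(u)/4$. After each update, let $u$ be an admissible vertex of largest degree outside the surviving solution $S$, if one exists. Add $u$ if $|S|<k$. Otherwise, swap it for a minimum-degree $v\in S$ if $\deg(u)>2\deg(v)$.

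An entering vertex gains at least $\deg(u)/2$, and a leaving vertex loses at most $\deg(v)$. Hence value is preserved. Ordering $S$ by latest entry time also gives $f(S)\ge\deg(S)/2$.

We claim that if an admissible vertex lies outside $S$, then $|S|=k$ and its degree is at most twice the minimum degree in $S$. After an insertion only the new vertex can violate this, and it then enters. After a deletion from $S$, the largest admissible outsider enters, which restores the claim.

It follows that $\deg(S)\ge\deg(O')/2$, where $O'$ is the admissible part of an optimum $O$. By Markov's inequality, each vertex of $O$ is admissible with probability at least $\frac18\cdot\frac12$. Since $\deg(O)\ge f(O)$, the ratio is at least $1/64$. □

## 5 CONCLUSION

Under deletions, a stable algorithm must sometimes make its solution worse in order to remain approximately optimal. We determined the optimal ratio when this is forbidden, and the loss per update that restores a constant ratio. Two gaps remain: the exponent of $C\beta$ for everywhere nonnegative objectives, which lies between $1/3$ and $1/2$, and the dependence of the monotone threshold on a growing $C$.

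# APPENDIX

## A SUPPORTING ALGORITHMS AND ANALYSIS

Except for Lemma A.3(a), every statement in this appendix uses only local nonnegativity.

### A.1 The SampleClimb Subroutine

The singleton branch handles recently inserted optimal elements. The local search handles the others.

**Lemma A.1.** *Algorithm 1 is value-preserving and $C$-consistent, and $\mathbb Ef(S_t)\ge\mathrm{OPT}^{(m)}_t/(56\tau)$, where $\tau\le1+2\sqrt{m/C}$.*

*Proof.* Neither branch decreases the value, and at most $2\mu+1\le C$ elements change. The bound on $\tau$ follows from $\mu\ge C/4$.

Split a set attaining $\mathrm{OPT}^{(m)}_t$ into $O_{\rm new}$, inserted during the last $\tau$ updates, and the remainder $O_{\rm old}$. The singleton branch obtains at least $f(O_{\rm new})/\tau$. For the other branch, assume $O_{\rm old}\ne\emptyset$, so that $t>\tau$.

Let $\mathcal E$ be the event that none of the last $\tau$ updates deletes a marked element. Then $\Pr[\mathcal E]\ge1-p\tau=1/2$, and $\mathcal E$ is independent of the marked part $O'$ of $O_{\rm old}$. Condition on $\mathcal E$ and on $O'$, with $j=|O'|\ge1$.

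Let $S^{(1)},\dots,S^{(M)}$ be the sets preceding the $M=\tau\mu$ moves in these updates, and let $g_i\ge0$ be the gain of move $i$. No deletion touches the solution, so $f(S^{(i)})\le f(S_t)$ and $\sum_ig_i\le f(S_t)$. Moreover,
$$g_i\ \ge\ \frac{f(S^{(i)}\cup O')-f(S^{(i)})}{j}-\frac{f(S^{(i)})}{k}.$$
This is immediate if the first fraction is nonpositive. Otherwise some element of $O'\setminus S^{(i)}$ has at least that marginal. If $S^{(i)}$ is full, some member can be removed at cost at most $f(S^{(i)})/k$, and its removal does not lower that marginal.

Multiply by $j\le k$ and average over $i$:
$$(2+j/M)\,f(S_t)\ \ge\ \frac1M\sum_{i=1}^Mf(S^{(i)}\cup O').$$
Under the conditioning, each element outside $O'$ is marked with probability at most $p\le1/2$. By (S1), the right side has expectation at least $f(O')/2$.

Given only $j$, (S2) yields $\mathbb Ef(O')\ge jf(O_{\rm old})/|O_{\rm old}|$. Let $j'$ be binomial with parameters $|O_{\rm old}|-1$ and $p$. By Jensen's inequality and $pm\le M/2$,
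$$\mathbb E\frac{j}{2+j/M}=p|O_{\rm old}|\;\mathbb E\frac1{2+(1+j')/M}\ \ge\ \frac27\,p|O_{\rm old}|.$$
This branch therefore obtains at least $\frac12\cdot\frac12\cdot\frac27\,pf(O_{\rm old})=f(O_{\rm old})/(28\tau)$. Average the two branches and use $f(O_{\rm new})+f(O_{\rm old})\ge\mathrm{OPT}^{(m)}_t$. □

### A.2 The Leash Subroutine

Line 2 always acts on the larger side of the symmetric difference. This gives both a cheap step and feasibility.

**Lemma A.2.** *Both variants of Algorithm 2 are feasible and $\beta$-safe, and maintain $|S_t\triangle T_t|\le D$. With jumps, the consistency is at most $D+C_0$ and $f(S_t)\ge f(T_t)$. Without jumps, it is at most $C_0+1$.*

*Proof.* Write $T=T_t$. By submodularity and nonnegativity,
$$\sum_{v\in S\setminus T}f(v\mid S-v)\le f(S)-f(S\cap T)\le f(S),$$
$$\sum_{u\in T\setminus S}f(u\mid S)\ge f(S\cup T)-f(S)\ge-f(S).$$
The side chosen in Line 2 has more than $D/2$ elements, so each step retains a $1-2/D$ fraction of the value. An addition occurs only when $|S|<|T|\le k$.

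Since $T_t\subseteq X_t$, induction gives
$$|(S_{t-1}\cap X_t)\triangle T_t|\le|S_{t-1}\triangle T_t|\le D+C_0.$$
Hence there are at most $C_0$ steps, and together they retain a fraction $(1-2/D)^{C_0}\ge1-\beta$. Outputting $S$ changes at most $C_0+1$ elements. Outputting $T_t$ changes at most $D+C_0$ elements and happens only if $f(T_t)\ge f(S)$. □

### A.3 The CheckpointSample Subroutine

We need the value of the ordinary output, and a good subset inside the full variant.

**Lemma A.3.** *(a) The output of CHECKPOINTSAMPLE satisfies $\mathbb Ef(T_t)\ge(1/(3+2\sqrt2)-\mathcal O(\epsilon))\mathrm{OPT}_t$.*

*(b) For $\epsilon=1/10$, the output $K_t$ of the full variant satisfies $\mathbb E\max_{B\subseteq K_t}f(B)=\Omega(\mathrm{OPT}_t)$.*

*Proof.* The case $k<\epsilon^{-3}$ is immediate. Otherwise, time $t$ lies in a handover with probability at most $\epsilon$, and the schedule is independent of all other randomness. It suffices to analyze $T_{s,t}$ for a fixed $s$.

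Let $O$ be optimal at time $t$, and put $O_1=O\cap N$, $O_2=O\setminus N$ and $a=\mathbb Ef(A)=\mathbb Ew(A)$. In each draw, all $r$ candidates contribute the same expected stored weight. At most $2d$ of them are deleted by time $t$. Thus
$$\mathbb Ew(A\setminus X_t)\le(2d/r)\,a\le2\epsilon a.\tag{1}$$

Next we show
$$\mathbb E\sum_{o\in O_2\setminus A}f(o\mid A)\le\Big(\frac{1-p}{p}+\mathcal O(\epsilon)\Big)a.\tag{2}$$
The marginal of a drawn element is fixed before its coin is tossed. So the drawn but rejected elements of $O$ contribute at most $\frac{1-p}{p}\mathbb Ew(A\cap O)$.

Every other $o\in O_2\setminus A$ lies in $U\setminus R$ at the end. If $|A|<k'$, its marginal is nonpositive. If $|A|=k'$, the $r$ elements of $R$ had marginal at least $f(o\mid A)$ at every draw, so $f(o\mid A)\le\min_{u\in A}w(u)$. There are at most $|A\setminus O|+k-k'$ such elements, and they contribute at most $w(A\setminus O)+\mathcal O(\epsilon)w(A)$. Since $(1-p)/p\ge1$, (2) follows.

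For (a), let $F=\mathbb Ef(A\cup Q)$ and $Z=Q\setminus O_1$. Conditioning on $(A,R)$ and applying (S1) gives $F\ge(1-p)a$ and $\mathbb Ef(A\cup Z)\ge(1-p)a$. Applying (S2) to $Q\cap O_1$ then gives
$$\mathbb Ef(A\cup Z\cup O_1)\le\big(F-(1-p)^2a\big)/p.$$
Each element belongs to $A\cup Q$ with probability at most $p$. By (S1), submodularity and (2),
$$(1-p)f(O)\le\mathbb Ef(A\cup Q\cup O)\le\frac Fp+(1-p+\mathcal O(\epsilon))a\le\Big(\frac1p+1+\mathcal O(\epsilon)\Big)F.$$
Adding the deleted members of $A$ back in their order of acceptance shows that $f(T_{s,t})\ge f(A\cup Q)-w(A\setminus X_t)$. Now use (1) and $p(1-p)/(1+p)=1/(3+2\sqrt2)$.

For (b), let $b$ be the expected value of the best subset of $(A\cap X_t)\cup N$. By (1), $b\ge\mathbb Ew(A\cap X_t)\ge(1-2\epsilon)a$. Also $b\ge\mathbb Ef(O\cap R)$ and $b\ge f(O\setminus X_s)$. Applying (S1) inside $X_s$ and then (2),
$$(1-p)f(O\cap X_s)\le\mathbb Ef\big(A\cup(O\cap X_s)\big)\le\mathbb Ef(O\cap R)+\mathcal O(a).$$
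Hence $f(O)\le f(O\cap X_s)+f(O\setminus X_s)=\mathcal O(b)$. □

## B PROOFS FOR SECTION 3

### B.1 THE SURVIVOR ARGUMENT

Both lower bounds use a fixed objective and a random stream, drawn independently of the algorithm. The stream has $L$ phases, and phase $j$ has two stages.

- The *insertion stage* inserts new elements, ending with a group $G_j$ of $m\le k$ elements.
- The *deletion stage* deletes the other elements of this phase, and then $m-1$ elements of $G_j$ in uniformly random order. The remaining element $z_j$ is the *survivor*.

The algorithm is *caught* if its solution contains the survivor of a completed phase. Let $x_j$ be the fraction of $G_j$ that it holds at the end of the insertion stage. The *test* for phase $j$ is the alternative continuation that, at this moment, deletes $z_1,\dots,z_{j-1}$ and stops.

**Lemma B.1.** *Suppose that a $C$-consistent $\alpha$-approximation satisfies the following conditions on this stream.*

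1. *Once caught, it remains caught.*
2. *In the deletion stage of phase $j$, if $S_t$ contains none of $z_1,\dots,z_{j-1}$, then $|S_t\cap G_j|\ge|S_{t-1}\cap X_t\cap G_j|$.*
3. *For every $j$, $\mathbb E[x_j\mathbf 1\{\text{caught before phase }j\}]\le\kappa$.*
4. *After the test for phase $j$, $\mathrm{OPT}>0$ and every feasible $S$ has $f(S)\le(|S\cap G_j|/m+\theta)\mathrm{OPT}$.*

*Then $\alpha\le1/L+\kappa+\theta+CL/m$.*

*Proof.* A test has fewer than $L$ updates. Apply the approximation guarantee to each fixed prefix followed by its test, and average over prefixes. Condition 4 gives
$$\alpha\le\mathbb Ex_j+CL/m+\theta.\tag{3}$$

During the deletion stage of phase $j$, let $\Phi_t=1$ if $S_t$ contains an earlier survivor. Otherwise let $\Phi_t=|S_t\cap G_j|/|X_t\cap G_j|$. Deleting a uniformly random remaining element of $G_j$ preserves this fraction in conditional expectation. Deleting any other element leaves it unchanged. By conditions 1 and 2, the algorithm's response cannot decrease $\Phi$.

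Thus $\Phi$ is a submartingale. It starts at a value of at least $x_j$ and ends as the indicator of being caught. Consequently,
$$\mathbb E[x_j\mathbf 1\{\text{not caught before phase }j\}]\le\Pr[\text{first caught in phase }j].$$
The events on the right are disjoint, so $\sum_j\mathbb Ex_j\le1+L\kappa$. Averaging (3) over $j$ proves the lemma. □

### B.2 THE NON-MONOTONE INSTANCE

We arrange that a caught algorithm loses value whenever it enlarges its solution, unless it also acquires a more valuable survivor.

**Lemma B.2.** *Let $k\ge25C/\alpha^2$. A $\beta$-safe, $C$-consistent $\alpha$-approximation for nonnegative objectives has $\beta>\alpha^3/(300C)$. One for locally nonnegative objectives has $\beta>\alpha^2/(112C)$.*

*Proof.* Set
$$L=\lceil2/\alpha\rceil\le3/\alpha,\qquad m=\lfloor8CL/\alpha\rfloor+1\le25C/\alpha^2.$$
Let $\nu=mL$ in the first case and $\nu=m+L$ in the second. It suffices to refute $\beta\le1/(4\nu)$.

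The ground set consists of disjoint groups $G_1,\dots,G_L$ of size $m$, and phase $j$ inserts only $G_j$. Each element of $G_i$ has its own item of weight $v_i=(8\nu+1)^{-i}$. It covers this item and all items of later groups. Let $g$ be the resulting coverage function. With $n_i=|S\cap G_i|$, define
$$f(S)=g(S)-\frac1{2\nu}\sum_{i<i'}v_i\,n_i\,n_{i'}.$$

The quadratic term has nonpositive coefficients, so $f$ is submodular. If $|S|\le\nu$, the subtracted quantity is at most $\frac12\sum_iv_in_i\le g(S)/2$. Hence $f(S)\ge g(S)/2\ge0$. This covers every set in the first case, and every subset of an active set in the second. We will also use
$$\nu\sum_{i'>i}v_{i'}\le v_i/8.\tag{4}$$

*Condition 1.* Call the least $i$ with $n_i>0$ the *index* of $S$. An active set of index $i$ has value at least $v_i/2$. By (4), a set of larger index has value at most $v_i/8$. So the algorithm's response never increases the index or empties the solution. Survivors are never deleted and are the only active members of their groups, which gives condition 1.

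*Condition 2.* Here both $S_t$ and $S_{t-1}\cap X_t$ lie in $G_j$. Reducing the number of elements loses at least $v_j$ out of at most $(m+1)v_j$. This is forbidden because $1/(m+1)>\beta$.

*Condition 3.* During the insertion stage of phase $j$, a set of index $i<j$ has $n_{i'}\le1$ for all $i'<j$. By (4),
$$f(S)=c_i-\frac{v_i}{2\nu}\big(|S|-1+\rho(S)\big),\qquad 0\le\rho(S)\le\frac18,$$
where $c_i\le9v_i/8$ depends only on $i$. Increasing $|S|$ at the same index therefore loses at least a $\frac79\cdot\frac1{2\nu}>\beta$ fraction of the value.

So the solution grows only when its index decreases, which happens at most $L$ times. It starts the phase with at most $L$ elements. Hence $x_j\le(L+CL)/m$ if the algorithm was caught before the phase, and we may take $\kappa=2CL/m$.

*Condition 4.* After the test, the active set is $G_j$. Then $\mathrm{OPT}\ge mv_j$ and $f(S)\le(|S|+1)v_j$, so we may take $\theta=1/m$.

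Lemma B.1 now gives $\alpha\le1/L+4CL/m<\alpha$, a contradiction. □

### B.3 PROOFS OF THE THEOREMS

**Proof of Theorem 3.1.** Use Lemma A.1 with $m=k$. A ratio $\alpha=5\sqrt{C/k}\le1$ would contradict Lemma C.3 below, since $\beta=0$. □

**Proof of Theorem 3.2.** Lemma A.2 gives the transformation. It makes at most $C_0$ scans of at most $D+C_0$ elements per update, which gives the query bound. Apply it to Lemma A.3(a) and rescale $\epsilon$. Part (b) is Lemma B.2. □

**Proof of Theorem 3.3.** For $\beta=0$, use Lemma A.1 with $m=k$. Otherwise let $K_t$ be as in Lemma A.3(b). Its consistency $C_0$ is an absolute constant, and we put $C^*=\max\{3,C_0+1\}$.

Let $Y$ contain each element independently with probability $1/2$. Run LEASH without jumps on the targets $K_t\cap Y$. Its outputs $S_t$ lie in $Y$ and are $\beta$-safe and $C^*$-consistent.

Put $m=\min\{D,k\}$, let $B$ be a best subset of $K_t$, and let $B'=B\cap Y$. Given $K_t$ and $B'$, each element outside $B'$ lies in $S_t$ with probability at most $1/2$. By (S1) and (S2),
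$$\mathbb Ef(S_t\cup B')\ge\tfrac12\mathbb Ef(B')\ge\tfrac14\mathbb Ef(B)=\Omega(\mathrm{OPT}_t).$$
Since $|B'\setminus S_t|\le m$, it follows that $\mathbb Ef(S_t)+\mathrm{OPT}^{(m)}_t=\Omega(\mathrm{OPT}_t)$.

Choose between this algorithm and SAMPLECLIMB$(m,C)$ with one initial fair coin. By Lemma A.1, the ratio is $\Omega(\min\{1,\sqrt{C/m}\})$, and $1/m=\Omega(\beta+1/k)$. Only local nonnegativity was used.

Conversely, for locally nonnegative objectives Lemma B.2 gives $\alpha\le\max\{5\sqrt{C/k},\,11\sqrt{C\beta}\}$. □

## C MONOTONE OBJECTIVES

**Theorem C.1.** *For monotone objectives, there is an $\mathcal O(1/\epsilon^2)$-consistent $(1/2-\epsilon)$-approximation that is $\mathcal O(1/(\epsilon^3k))$-safe. Conversely, for fixed $\alpha>0$ and $C$, every $\beta$-safe, $C$-consistent $\alpha$-approximation has $\beta=\Omega(1/k)$, even for weighted coverage functions.*

### C.1 ALGORITHM DESCRIPTION

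We keep the whole target and use spare positions to postpone removals. Let $T_t$ be the output of a $C_0$-consistent algorithm with capacity $k-\lfloor\epsilon k\rfloor$. At update $t$, form $S=(S_{t-1}\cap X_t)\cup T_t$. While $|S|>k$, remove the element of $S\setminus T_t$ whose removal costs least.

**Lemma C.2.** *The outputs are $(2C_0+1)$-consistent and $C_0/(\epsilon k)$-safe, and $f(S_t)\ge f(T_t)$.*

*Proof.* Since $S_{t-1}\supseteq T_{t-1}$, there are at most $C_0$ additions, and hence at most $C_0$ removals. Additions do not decrease the value. At each removal $|S\setminus T_t|>\epsilon k$. The first inequality in the proof of Lemma A.2 then bounds its relative cost by $1/(\epsilon k)$. Finally, $S_t\supseteq T_t$. □

### C.2 THE COVERAGE INSTANCE

A monotone objective cannot penalize additions. Instead we make every exchange for a newer element slightly unfavorable, so that a caught algorithm must spend free positions and soon runs out of them.

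**Lemma C.3.** *For every $\alpha\in(0,1]$ and $C\ge1$ there is $c>0$ with the following property. If $k\ge25C/\alpha^2$, every $\beta$-safe, $C$-consistent $\alpha$-approximation for weighted coverage functions has $\beta\ge c/k$.*

*Proof.* Set $L=\lceil4/\alpha\rceil$, $q=\lceil12C/\alpha\rceil$ and $\gamma=\alpha/8$. Then $CL/k\le\alpha/5$.

There are groups $G_{j,a}$ of $m=k$ elements, for $j\le L$ and $a\le q$. Phase $j$ draws $a_j$ uniformly from $\{1,\dots,q\}$ and inserts $G_{j,1},\dots,G_{j,a_j}$ in order. Its last group plays the role of $G_j$.

Order the groups by *strength*: earlier phases are stronger, and within a phase later groups are stronger. Give the strongest group $V_G=1$, and multiply by $\gamma/8$ at each step down this order. Let $V_{\min}$ be the smallest value. Separately, number the groups $b=1,\dots,Lq$ in lexicographic order of $(j,a)$. Put
$$\eta=\frac{\gamma V_{\min}}{4Ck},\qquad\xi_b=(2C)^{b-Lq-1}.$$

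An element of the $b$th group $G$ covers:

- a *common item* of $G$, of weight $\gamma V_G$;
- its own *main item*, of weight $V_G/k$;
- all common and main items of weaker groups;
- its own *token*, of weight $\eta(1-\xi_b)$, which no other element covers.

Let $c=k\eta\xi_1/4$. This depends only on $\alpha$ and $C$, and is less than $1/4$. Suppose that $\beta<c/k$.

The common and main items of all groups weaker than $G$ weigh at most $\gamma V_G/4$ in total. The tokens of a feasible set weigh at most $\gamma V_{\min}/4$. So if $G$ is the strongest group meeting a feasible set $S$,
$$\Big(\frac{|S\cap G|}k+\gamma\Big)V_G\le f(S)\le\Big(\frac{|S\cap G|}k+2\gamma\Big)V_G\le2V_G.\tag{5}$$
A feasible set meeting only weaker groups has value at most $\gamma V_G/2$.

*Conditions 1 and 4.* By these bounds, the algorithm's response never weakens the strongest group it holds. Survivors are stronger than all later elements and are the only active members of their groups, which gives condition 1. The same bounds give condition 4 with $\theta=2\gamma=\alpha/4$.

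*Condition 2.* Here $G_j$ is the strongest group that either set can meet. Reducing its count loses at least $V_{G_j}/k-C\eta\ge V_{G_j}/(2k)$. By (5), this is at least a $1/(4k)>\beta$ fraction of the value.

*Condition 3.* Suppose the algorithm is caught before phase $j$. Consider the insertion stage continued through all $q$ groups. At most $L$ of its updates strengthen the strongest survivor held. In every other update only tokens change, so
$$\Delta f/\eta=\Delta|S|-\sum_b\xi_b\,\Delta n_b,$$
where $n_b$ counts the selected elements of group $b$. Two kinds of such updates are harmful.

- If $\Delta|S|\le-1$, the right side is at most $-1+C\xi_{Lq}=-1/2$.
- If $\Delta|S|=0$ and the count of the group $b$ being inserted increases, it is at most $-\xi_b+C\xi_{b-1}=-\xi_b/2$.

Since $f(S)\le2$, either kind loses at least an $\eta\xi_1/4>\beta$ fraction of the value, so neither occurs.

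Thus the size of the solution decreases by at most $CL$ in total, and it increases in at most $k+CL$ updates. The count of the group being inserted increases in at most $k+CL+L\le3k$ updates, by at most $C$ each time. The $q$ fractions held at the ends of the respective groups' insertions therefore sum to at most $3C$.

The index $a_j$ is uniform and independent of this execution, which agrees with the actual one until the insertion stage stops. Condition 3 follows with $\kappa=3C/q\le\alpha/4$.

Lemma B.1 gives $\alpha\le\alpha/4+\alpha/4+\alpha/4+\alpha/5$, a contradiction. □

**Proof of Theorem C.1.** Apply Lemma C.2 to the $\mathcal O(1/\epsilon^2)$-consistent $(1/2-\mathcal O(\epsilon))$-approximation of Dütting et al. (2026). By (S2), the reduced capacity retains at least a $1-\epsilon$ fraction of the optimum. Rescaling $\epsilon$ proves the first claim. The second is Lemma C.3. □
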